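# How often must a state recur for ambiguity to fade away?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does a decision-maker with several priors over Markov chains end up with a single forecast, whatever he observes? If the prior densities are bounded above and away from zero, he does (Massari and Newton, 2020). We determine what remains of this result without the lower bound, for chains of known order on a finite alphabet and compact sets of smooth densities that are positive in the interior. Let $N_t$ count the past visits to the current state. In a quasi-analytic Denjoy–Carleman class, ambiguity fades away on every path for finite-dimensional families of densities, and it fades away for all compact sets exactly when $N_t/\log t\to\infty$. In any other Denjoy–Carleman class, it fades away for all compact sets exactly when $\liminf N_t/t>0$. We also find the exact condition for $\varepsilon$-contamination, and show that, with densities bounded above and away from zero, the forecast horizons that work on every path are exactly those of order $o(t)$.

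*Keywords*: Ambiguity, learning, Markov chains, rare states, quasi-analytic classes.

*JEL Classification*: D81, D83, C11

## 1 Introduction

Many decisions under ambiguity are taken in unusual circumstances, such as a default, a crisis or a record loss. The decision-maker then has a long history of normal times and a short history of circumstances like the present ones. If these circumstances keep recurring, the short history also grows without bound, and one might expect it to override his priors. In this paper we ask how fast it must grow.

Marinacci (2002) and Marinacci and Massari (2019) give conditions under which ambiguity fades away when there are finitely many models. Massari and Newton (2020) allow a continuum of models. Their Corollary 1 concerns Markov chains and a compact set of priors whose densities are differentiable, bounded above and bounded away from zero. It states that one-step-ahead forecasts merge on *every* sequence.[^1]

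For iid models on a finite alphabet, the bounds on the densities are superfluous: full support is enough (Diaconis and Freedman, 1990). Fudenberg, Lanzani and Strack (2023) extend this pathwise approach to misspecified and Markov models. Their Markov bound weights each state by its empirical frequency, so it controls forecasts at states visited a positive fraction of the time. Between these results lie the priors that merely have full support and the states that recur with vanishing frequency.

We show that this gap contains two sharp thresholds. Let $N_t$ be the number of past visits to the current state, and consider smooth densities that are positive in the interior of the parameter set. Theorem 1 gives the following classification.

| Smoothness class | Sets of priors | Paths on which ambiguity fades away for all such sets |
|---|---|---|
| Quasi-analytic | Compact, finite-dimensional | All |
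| Quasi-analytic | Compact | Exactly those with $N_t/\log t\to\infty$ |
| Not quasi-analytic | Compact, or just pairs | Exactly those with $\liminf N_t/t>0$ |

Thus, for finite sets of priors, the lower bound of Massari and Newton can be dropped throughout a Denjoy–Carleman class if and only if the class is quasi-analytic. Otherwise, the conclusion can fail on each path that the positive-frequency argument leaves uncovered. Sufficiency in the last row is essentially that known argument, and sufficiency in the middle row is a quantitative version of it. The main contributions are the first row and the two converses.

The reason for the failure is simple. If a state is rare, some transition probability is learned to be close to zero, and the posterior moves toward the boundary of the parameter set. Near the boundary, a smooth prior can hold arbitrarily strong conditional opinions about the rare state. Data from normal times then reinforce these opinions faster than direct observations correct them. Quasi-analyticity limits how strong they can become.

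From an applied perspective, neither the priors nor the paths need be exotic. **(I)** The failure occurs in a logistic autoregression with normal priors. **(II)** For an $\varepsilon$-contamination of the uniform prior, ambiguity fades away exactly when $N_t/\log t\to\infty$. It therefore persists almost surely if the rare state is a record in a continuous iid series. **(III)** Even for densities bounded above and away from zero, agreement on every path extends to plans of length $o(t)$ and no further.

What do we leave open? Theorem 1 classifies smoothness classes, not individual priors. Particular priors outside the quasi-analytic classes, such as those with independent rows and full support, also behave well on every path. Throughout, the Markov order is known and every transition matrix is in the support.

[^1]: We use the numbering of their working paper of October 20, 2019.

## 2 Probabilities

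Observations take values in a finite set $X$ with $m\ge2$ elements. Fix an order $K\ge1$. The *state* $s_t\in S:=X^K$ consists of the last $K$ observations, and the initial state $s_0$ is given. A pair $(s,x)$ is an *edge* from $s$ to the state reached by observing $x$. Each state has $m$ outgoing and $m$ incoming edges, and leads to every other state in at most $K$ steps.

The parameter set is $\Theta:=\Delta(X)^S$, viewed as a convex body in $\mathbb R^d$ with $d=(m-1)|S|$. Under model $P_\theta$, observation $x$ has probability $\theta_s(x)$ in state $s$. Densities are taken with respect to the uniform distribution $\lambda$ on $\Theta$. No assumption is made on how the path $x^\infty$ is generated.

Let $n_t(s,x)$ count the uses of edge $(s,x)$ in the history $x^t$, and put
$$n_t(s):=\sum_x n_t(s,x),\qquad N_t:=n_t(s_t).$$
Since $S$ is finite, $N_t\to\infty$ on every path.

The set of priors is $\mathcal C$, and every prior gives positive mass to the interior of $\Theta$. A prior $\mu$ has marginal likelihood $P_\mu(x^t):=\int P_\theta(x^t)\,d\mu$, posterior $\mu_t$, and *regret*
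$$R_t(\mu):=\log\frac{\max_\theta P_\theta(x^t)}{P_\mu(x^t)}.$$
We write $P^H_\mu(\cdot|x^t)$ for its predictive distribution of the next $H$ observations, omitting $H$ when $H=1$.

## 3 Decisions

An act with horizon $H$ assigns a utility $f(y)\in[0,1]$ to each $y\in X^H$. After history $x^t$, its possible values are
$$\Big\{\sum_y f(y)P^H_\mu(y|x^t):\mu\in\mathcal C\Big\}.$$
The largest diameter of this set, over all acts, is one half of
$$\mathrm{Amb}_t(H):=\sup_{\mu,\mu'\in\mathcal C}\big\|P^H_\mu(\cdot|x^t)-P^H_{\mu'}(\cdot|x^t)\big\|\in[0,2],$$
where $\|\cdot\|$ is the $\ell^1$ norm. We abbreviate $\mathrm{Amb}_t:=\mathrm{Amb}_t(1)$.

## 4 Long-run ambiguity

**Definition 1.** *Ambiguity fades away at path $x^\infty$ if $\mathrm{Amb}_t\to0$. It fades away at horizons $(H_t)$ if $\mathrm{Amb}_t(H_t)\to0$.*

The first notion is that of Massari and Newton (2020). The second interpolates between weak merging (Kalai and Lehrer, 1994) and merging over the whole future (Blackwell and Dubins, 1962).

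## 5 Main results

We measure smoothness on the Denjoy–Carleman scale. Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. A smooth function $g$ on an open subset of a Euclidean space belongs to $\mathcal G_M$ if, on each compact subset, there is a constant $B$ such that
$$|\partial^\alpha g|\le B^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all multi-indices }\alpha.$$
The class is *quasi-analytic* if
$$\sum_k\frac{M_k}{(k+1)M_{k+1}}=\infty.$$
For instance, $M_k=1$ gives the analytic functions. For $q\ge0$, the sequence $M_k=(\log(k+e))^{qk}$ gives a quasi-analytic class exactly when $q\le1$.

We use the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3). In a quasi-analytic class, a function on a connected domain whose Taylor series vanishes at one point is identically zero. Every other class contains a nonzero, nonnegative function on $\mathbb R$ with compact support.

**Definition 2.** *The set $\mathcal C$ is **admissible** for $\mathcal G_M$ if*

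***A1:*** *each prior has a density that is positive in the interior of $\Theta$ and extends to a member of $\mathcal G_M$ on a neighborhood of $\Theta$;*

***A2:*** *these densities form a compact subset of $C^\infty(\Theta)$.*

*It is **parametric** if, in addition,*

***A3:*** *the densities are proportional to $g(\xi,\cdot)$, $\xi\in\Xi$, where $\Xi$ is a compact subset of a Euclidean space and $g\in\mathcal G_M$ on a neighborhood of $\Xi\times\Theta$.*

Every finite admissible set is parametric.

**Theorem 1.**

*(i) Let $\mathcal G_M$ be quasi-analytic and $\mathcal C$ parametric. There is a constant $C$ such that $\mathrm{Amb}_t\le C/\sqrt{N_t}$ after every history with $N_t\ge1$. In particular, ambiguity fades away at every path.*

*(ii) Let $\mathcal G_M$ be quasi-analytic. Ambiguity fades away at $x^\infty$ for every admissible $\mathcal C$ if and only if $N_t/\log t\to\infty$.*

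*(iii) Suppose $\mathcal G_M$ is not quasi-analytic. Ambiguity fades away at $x^\infty$ for every admissible $\mathcal C$ if and only if $\liminf N_t/t>0$. At any other path, for every $\eta>0$, some admissible pair of priors has $\limsup \mathrm{Amb}_t\ge2-\eta$.*

*Proof.* See Appendix. □

The densities that prove necessity in (ii) are polynomials. Hence compactness cannot replace A3 in (i), even for very smooth priors.

For a familiar example of failure, let $X=\{0,1\}$ and $K=1$, and read 1 as a crisis. Let $\gamma_0,\gamma_1$ be independent standard normal variables. Consider the priors
$$\mu:\ \operatorname{logit}\theta_s(1)=\gamma_0+\gamma_1s,\qquad\qquad \mu':\ \operatorname{logit}\theta_s(1)=\gamma_s .$$
Both densities are smooth on the closed square and positive in its interior. Take a path on which the $j$th crisis lasts $j$ periods and follows $l_j$ normal periods. We compare the forecasts, at the start of the $j$th crisis, that it will continue.

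Under $\mu'$ the rows are independent, so this forecast follows the empirical frequency and tends to one. Under $\mu$, fix the earlier history and let $l_j\to\infty$. Then $\gamma_0\to-\infty$ in posterior probability. Given $\gamma_0$, the log-likelihood is Lipschitz in $\gamma_1$ with constant $n_t(1)$, which does not depend on $l_j$. The posteriors of $\gamma_1$ are therefore tight, and the forecast tends to zero. Choosing the $l_j$ successively gives $\limsup\mathrm{Amb}_t=2$.

We next consider the $\varepsilon$-contamination of a prior $\mu^0$ (Berger and Berliner, 1986):
$$\mathcal C_\varepsilon(\mu^0):=\{(1-\varepsilon)\mu^0+\varepsilon\nu:\nu\in\Delta\Theta\},\qquad 0<\varepsilon<1.$$

**Theorem 2.** *For $\mathcal C=\mathcal C_\varepsilon(\mu^0)$, ambiguity fades away at $x^\infty$ if and only if $R_t(\mu^0)/N_t\to0$. For every $\mu^0$, there is a path at which it does not.*

*Proof.* See Appendix. □

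Call a set of priors **regular** if its densities are continuous and lie between two common positive constants. This covers the priors of Massari and Newton, with compactness understood in the supremum norm.

**Corollary 1.** *If $\{\mu^0\}$ is regular, ambiguity fades away at $x^\infty$ for $\mathcal C_\varepsilon(\mu^0)$ if and only if $N_t/\log t\to\infty$.*

*Proof.* Lemma 1(b) with $h=1/t$ gives $R_t(\mu^0)\le d\log t+O(1)$. Some state $u$ has $n_t(u)\ge t/|S|$. Integrating the bound on $e^{-V}$ that (1) below gives for this state yields $e^{-R_t(\mu^0)}=O(t^{-1/2})$. So $R_t(\mu^0)$ is of exact order $\log t$, and Theorem 2 applies. □

The lower bound on regret reflects a known effect: an atom can outperform a smooth prior by a power of $t$ (see Gustafson and Wasserman, 1995). Here the advantage is earned in frequent states and spent in rare ones.

For example, let $K=1$ and let $x_t$ indicate a record in a continuous iid series. The number of records is almost surely asymptotic to $\log t$ (Rényi, 1962), so only the first row of our table guarantees that ambiguity fades away. If instead $x_t$ indicates a new high of a simple symmetric random walk, the count is almost surely $t^{1/2+o(1)}$. Then the first two rows give this guarantee and the third does not.

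Our last result gives the exact horizon.

**Theorem 3.** *Let $\mathcal C$ be regular, or parametric for a quasi-analytic class. If $H_t/t\to0$, ambiguity fades away at horizons $(H_t)$ on every path. Conversely, there are a regular pair of analytic priors and a path at which it fades away only if $H_t/t\to0$.*

*Proof.* See Appendix. □

## 6 Appendix

In this appendix we drop the subscript $t$ from counts. We write $\hat\theta$ for the matrix of empirical transition frequencies, with uniform rows at unvisited states, and $D$ for the Kullback–Leibler divergence. Put
$$V(\theta):=\log\frac{P_{\hat\theta}(x^t)}{P_\theta(x^t)}=\sum_s n(s)D(\hat\theta_s\|\theta_s).$$
The function $V$ is convex and nonnegative, $V(\hat\theta)=0$, and $d\mu_t=e^{R_t(\mu)-V}d\mu$. By Pinsker's inequality, for all $s$ and $x$,
$$V(\theta)\ge\tfrac12n(s)\|\theta_s-\hat\theta_s\|^2\ge2n(s)\big(\theta_s(x)-\hat\theta_s(x)\big)^2.\tag{1}$$
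Under $\lambda_t$, the posterior of the uniform prior, the rows are independent Dirichlet vectors with parameters $w(s,x):=n(s,x)+1$. Their totals are $w(s):=n(s)+m$. A prior with density $g$ has posterior proportional to $g\,d\lambda_t$.

A continuous function $g\ge0$ is *$\Lambda$-doubling*, where $\Lambda\ge1$, if its maximum on any line segment in $\Theta$ is at most $\Lambda$ times its average on either half of that segment. The densities of a regular set are doubling with a common $\Lambda$.

### Proof of Theorem 1

**Part (i).** By Lemma 3, the densities are doubling with a common constant. By Lemma 2, $\int V d\mu_t$ is bounded uniformly over priors and histories. Lemma 1(a) gives the result.

**Sufficiency in (ii) and (iii).** If $\mu$ has density $g$, then for $\theta\in\Theta$ and $0<h<1$,
$$\mu\big((1-h)\theta+h\Theta\big)=h^d\int g\big(\theta+h(y-\theta)\big)\,d\lambda(y).\tag{2}$$
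For fixed $h$, this is positive and continuous in $(g,\theta)$, so A2 bounds it away from zero. Since $h$ is arbitrary, Lemma 1(b) gives $\sup_{\mu\in\mathcal C}R_t(\mu)=o(t)$. Lemma 1(a) and (b) then prove sufficiency in (iii).

In a quasi-analytic class, no density has a vanishing Taylor series at any point of $\Theta$. By compactness, there are $k$ and $c>0$ such that $\max_{|\alpha|\le k}|\partial^\alpha g(\theta)|\ge c$ for all $g$ and $\theta$. The Taylor polynomial of degree $k$ of $y\mapsto g(\theta+h(y-\theta))$ at $y=\theta$ therefore has $C^k(\Theta)$ norm at least $ch^k$. By equivalence of norms on polynomials of degree at most $k$, its $L^1(\lambda)$ norm is at least $c'h^k$. The remainder is uniformly $O(h^{k+1})$.

As $g\ge0$, (2) is at least $c'h^{d+k}/2$ for small $h$. Taking $h=1/t$ gives $\sup_{\mu\in\mathcal C}R_t(\mu)=O(\log t)$, which proves sufficiency in (ii).

**Necessity in (ii).** Suppose $N_t\le c\log t$ along an infinite sequence of dates. Passing to a subsequence, the current state is always the same state $v$.

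Take a shortest route from a most visited state to $v$. It has at most $K$ edges, and along it $n(\cdot)+1$ falls from at least $t/|S|$ to at most $c\log t+1$. So, for large $t$, one of its edges $(u,z)$, leading to a state $u'$, satisfies
$$\frac{n(u')+1}{n(u)+1}\le t^{-1/(2K)}.$$
Pass to a subsequence on which this edge is fixed, and put $p(\theta):=\theta_u(z)$. Entries into $u'$ exceed exits by at most one, so $n(u,z)\le n(u')+1$. For every positive integer $L$, it follows that
$$\int p^L d\lambda_t=\prod_{i=0}^{L-1}\frac{w(u,z)+i}{w(u)+i}\le(2L)^L\,t^{-L/(2K)}.\tag{3}$$

Fix $L>20Kc$. Let $\mathcal C$ consist of the priors with densities proportional to $p^L$ and to
$$g_{k,x}(\theta):=p(\theta)^L+4^{-k}\theta_v(x)^k,\qquad k\ge1,\ x\in X.$$
These polynomials are positive in the interior, and $g_{k,x}\to p^L$ in $C^\infty(\Theta)$ as $k\to\infty$. Thus $\mathcal C$ is admissible.

At a date of our subsequence, take $k=3w(v)$. Then
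$$\int4^{-k}\theta_v(x)^k\,d\lambda_t\ge4^{-k}\binom{w(v)+k-1}{k}^{-1}\ge2^{-10w(v)}\ge2^{-10m}t^{-10c}.$$
By (3), the posterior weight of the second term of $g_{k,x}$ tends to one. That term forecasts $x$ with probability
$$\frac{w(v,x)+k}{w(v)+k}\ge\frac34.$$
Using two different symbols $x$ gives $\limsup\mathrm{Amb}_t\ge1$.

**Necessity in (iii).** Suppose $N_t/t\to0$ along a sequence of dates. Pass to a subsequence on which the current state is a fixed $v$ and every $n(s)/t$ converges. Some edge $(u,z)$ leads from a state with positive limit to a state with limit zero. With $p(\theta):=\theta_u(z)$, we have $p(\hat\theta)\to0$.

Choose a nonzero, nonnegative $\beta\in\mathcal G_M$ on $\mathbb R$ with compact support, translated so that the support has minimum $0$. Fix $\delta\in(0,1/2)$ and put
$$\chi_x(\theta):=\beta\big(\theta_v(x)-1+\delta\big).$$
This function vanishes unless $\theta_v(x)>1-\delta$. It is bounded away from zero when $\theta_v$ lies in a suitable closed ball in the interior of $\Delta(X)$. The density of row $v$ under $\lambda_t$ is at least $\prod_y\theta_v(y)^{n(v,y)}$. Hence there is $c\in(0,1)$ such that, for every $x$,
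$$\int\chi_x\,d\lambda_t\ge c^{N_t+1}.\tag{4}$$

Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. For each $i$ and all large dates of the subsequence, (1) and Lemma 1(c) give
$$\lambda_t(p\ge q_i)\le2^d\exp\big(-n(u)q_i^2/4\big).$$
This is exponentially small in $t$, while $N_t=o(t)$. Therefore
$$r_{i,t}:=c^{-N_t-1}\int\beta(p-q_i)\,d\lambda_t\longrightarrow0$$
along the subsequence. In particular, its supremum $r_i$ over the subsequence is finite. Define
$$\psi(y):=\sum_i\frac{2^{-i}}{1+r_i}\,\beta(y-q_i).$$
All translates of $\beta$ obey the same derivative bounds, so $\psi\in\mathcal G_M$. The open set $\{\beta>0\}$ contains arbitrarily small positive numbers, so $\psi>0$ on $(0,1]$. By dominated convergence,
$$c^{-N_t-1}\int\psi(p)\,d\lambda_t\longrightarrow0.\tag{5}$$

For two different symbols $x$, take the densities proportional to $\psi(p)+\chi_x$. They form an admissible pair. By (4) and (5), the posterior weight of $\chi_x$ tends to one, so the corresponding forecast of $x$ is at least $1-\delta-o(1)$. Hence $\limsup\mathrm{Amb}_t\ge2-4\delta$. □

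### Proof of Theorem 2

Write $R:=R_t(\mu^0)$. Every $\mu\in\mathcal C$ has $R_t(\mu)\le R-\log(1-\varepsilon)$. Since $N_t\to\infty$, Lemma 1 proves sufficiency.

For necessity, let $N_t\ge1$ and $\eta:=\frac12\min\{1,R/N_t\}$. Obtain $\theta^x$ from $\hat\theta$ by mixing row $s_t$ with the point mass on $x$, giving the latter weight $\eta$. Then
$$V(\theta^x)\le-N_t\log(1-\eta)\le2\eta N_t\le R.$$
So if $\nu$ is the atom at $\theta^x$, its posterior weight is at least $\varepsilon$. For two different symbols $x$, the modified rows are $2\eta$ apart. One of them is therefore at least $\eta$ away from $P_{\mu^0}(\cdot|x^t)$. Since $\mu^0\in\mathcal C$, we get $\mathrm{Amb}_t\ge\varepsilon\eta$.

For the last claim, take symbols $a\ne b$ and a path $a^{l_1}b\,a^{l_2}b\cdots$ with all $l_j\ge K$. Let $u=a^K$ and consider the date of the $j$th $b$. Let $l_j\to\infty$ with the earlier history fixed, so that $N_t$ stays bounded. If $\theta_u(a)=1$, then $V(\theta)=\infty$. Otherwise $V(\theta)\to\infty$ by (1). By dominated convergence, $R\to\infty$. We can thus choose the $l_j$ successively so that $R\ge N_t$ at all these dates. □

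### Proof of Theorem 3

Let $\bar\theta_s(x):=w(s,x)/w(s)$, and let $P^H_\theta$ be the law of the next $H$ observations from $s_t$. Let $G(s)$ be the expected number of visits to $s$ at times $0,\dots,H-1$ by the chain $\bar\theta$ started at $s_t$. By Pinsker's inequality and the chain rule,
$$\|P^H_\theta-P^H_{\bar\theta}\|^2\le2\sum_sG(s)D(\bar\theta_s\|\theta_s).$$
The digamma function at $y>0$ lies between $\log y-1/y$ and $\log y$. Hence
$$\int\log\theta_s(x)\,d\lambda_t\ge\log\bar\theta_s(x)-\frac1{w(s,x)},\qquad\text{so}\qquad\int D(\bar\theta_s\|\theta_s)\,d\lambda_t\le\frac m{w(s)}.$$
The densities are doubling with a common constant, by regularity or by Lemma 3. By Cauchy–Schwarz and Lemma 2, uniformly over $\mu\in\mathcal C$,
$$\|P^H_\mu(\cdot|x^t)-P^H_{\bar\theta}\|\le\int\|P^H_\theta-P^H_{\bar\theta}\|\,d\mu_t\le C\Big(\sum_s\frac{G(s)}{w(s)}\Big)^{1/2}.$$
By Lemma 4, this tends to zero when $H=H_t=o(t)$.

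Conversely, let $a$ be the last symbol of $s_0$, let $b\ne a$, and take the path $aaa\cdots$. The state $v=a^{K-1}b$ is never visited. Compare $\lambda$ with the prior whose density is proportional to $1+\theta_v(a)$. Both posteriors have independent rows, and they agree outside row $v$. Their means of $\theta_v(a)$ differ by a constant $c>0$.

For $t\ge K$, both assign to $H-1$ further $a$'s the probability
$$\prod_{i=0}^{H-2}\frac{n(a^K)+1+i}{n(a^K)+m+i}\le\frac{t+1}{t+H}.$$
Consider the event that the first symbol other than $a$ comes within $H-1$ steps, equals $b$, and is followed by $a$. Its two probabilities differ by at least
$$\frac c{m-1}\cdot\frac{H-1}{t+H}.$$
With $H=H_t$, this vanishes only if $H_t/t\to0$. □

### Lemmas

The first lemma collects standard bounds.

**Lemma 1.** *For every history, prior $\mu$ and $h\in(0,1)$:*

*(a)* $N_t\|P_\mu(\cdot|x^t)-\hat\theta_{s_t}\|^2\le2\int Vd\mu_t$;

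*(b)* $\int Vd\mu_t\le R_t(\mu)\le-t\log(1-h)-\log\mu\big((1-h)\hat\theta+h\Theta\big)$;

*(c)* $\int e^{V/2}d\lambda_t\le2^d$.

*Proof.* Part (a) follows from (1) and Jensen's inequality.

For (b), note that $R_t(\mu)-\int Vd\mu_t=D(\mu_t\|\mu)\ge0$. On $(1-h)\hat\theta+h\Theta$, every transition probability is at least $1-h$ times its empirical value, so $e^{-V}\ge(1-h)^t$ there.

For (c), convexity and a change of variables give
$$\int e^{-V/2}d\lambda\le\int e^{-V((\theta+\hat\theta)/2)}d\lambda(\theta)\le2^d\int e^{-V}d\lambda.\qquad□$$

The next lemma passes from line segments to log-concave measures. This strategy is familiar for polynomials (Nazarov, Sodin and Volberg, 2003).

**Lemma 2.** *If $\mu$ has a $\Lambda$-doubling density $g$, then after every history*
$$\frac{d\mu_t}{d\lambda_t}(\theta)\le e\,2^d\Lambda\,\big(2+V(\theta)\big)^{\log_2\Lambda}.$$
*Consequently, $\int Vd\mu_t$ and $\int(d\mu_t/d\lambda_t)^2d\lambda_t$ are bounded by constants that depend only on $\Lambda$ and $d$.*

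*Proof.* Fix $\theta$ with $V(\theta)<\infty$, and let $i:=\lceil\log_2(2+V(\theta))\rceil$. For $y\in\Theta$, write $y_r:=(1-r)y+r\theta$. Applying the doubling property $i$ times gives
$$g(\theta)\le\Lambda^i\,2^i\int_0^{2^{-i}}g(y_r)\,dr.\tag{6}$$
For $r\le2^{-i}$, convexity gives $V(y_r)\le V(y)+1$. The map $y\mapsto y_r$ sends $\Theta$ into itself with Jacobian at least $2^{-d}$. Thus
$$\int g(y_r)e^{-V(y)}d\lambda(y)\le e\int g(y_r)e^{-V(y_r)}d\lambda(y)\le e\,2^d\int ge^{-V}d\lambda.$$
Integrating (6) over $y$ with respect to $\lambda_t$ yields $g(\theta)\le e\,2^d\Lambda^i\int g\,d\lambda_t$. This proves the first claim. The others follow because Lemma 1(c) bounds every moment of $V$ under $\lambda_t$. □

For analytic functions, inequalities like the next one are known (Roytwarf and Yomdin, 1997; Brudnyi, 1999). We borrow from Roytwarf and Yomdin the use of an ascending chain of ideals. In the quasi-analytic case, we form the chain in the ring of formal power series and convert it into an inequality by resolution of singularities.

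For a quasi-analytic class $\mathcal G_M$, let $\mathcal G^*$ be the union of the classes defined by the shifted sequences $(M_{k+j}/M_j)_k$, $j\ge0$. It is quasi-analytic, contains the polynomials, and is closed under sums, products, composition and differentiation. We use the following theorem (Bierstone and Milman, 2004, Sections 4–5; see also Rolin, Speissegger and Wilkie, 2003).

> **Resolution of singularities.** Let $F\in\mathcal G^*$ have a nonzero germ at $z$. There are finitely many $\mathcal G^*$ maps $\sigma_i$ from open sets $W_i$ into the domain of $F$, and compact sets $K_i\subset W_i$, with two properties. The sets $\sigma_i(K_i)$ cover a neighborhood of $z$. Around each point of $W_i$ there are $\mathcal G^*$ coordinates $y$, centered at that point, in which $F\circ\sigma_i$ is a monomial $y^\alpha$ times a nonvanishing $\mathcal G^*$ function.

**Lemma 3.** *Let $\mathcal G_M$ be quasi-analytic and let $g$ be as in A3. There is $\Lambda$ such that $g(\xi,\cdot)$ is $\Lambda$-doubling for every $\xi\in\Xi$.*

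*Proof.* For directions $\omega\in\mathbb R^d$, define
$$f_j(\xi,\theta,\omega):=(\omega\cdot\nabla_\theta)^jg(\xi,\theta),\qquad j\ge0.$$
These functions belong to $\mathcal G^*$. Let $Z$ be the product of $\Xi\times\Theta$ with the Euclidean unit sphere.

**Step 1: a differential inequality.** We claim that for each $z\in Z$ there are $k\ge1$ and $C$ such that, on a neighborhood of $z$,
$$|f_k|\le C\sum_{j<k}|f_j|.\tag{7}$$
The ring of formal power series at $z$ is Noetherian. So, for some $k\ge1$, the Taylor series of $f_k$ lies in the ideal generated by those of $f_0,\dots,f_{k-1}$. If $f_k$ has zero germ, (7) is trivial. Otherwise, apply resolution to the product $F$ of those $f_j$, $j\le k$, that have nonzero germs.

If the claim fails, there are $z_n\to z$ with $|f_k(z_n)|>n\sum_{j<k}|f_j(z_n)|$. Along a subsequence, $z_n=\sigma(y_n)$ for a single map $\sigma=\sigma_i$, and $y_n$ converges to a preimage of $z$. Use the coordinates centered at this preimage.

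By unique factorization of formal series, each factor $f_j\circ\sigma$ of $F\circ\sigma$ has a Taylor series of the form $y^{\alpha_j}$ times a unit. For each coordinate $y_l$, its $y_l$-derivatives of order below $(\alpha_j)_l$, restricted to $\{y_l=0\}$, then have zero Taylor series. By quasi-analyticity, they vanish on that hyperplane near the origin. Taylor's formula, applied in each variable, shows that $f_j\circ\sigma$ equals $y^{\alpha_j}$ times a continuous function that is nonzero at the origin.

Composing the formal ideal relation with $\sigma$ shows that $y^{\alpha_k}$ lies in the ideal generated by the monomials $y^{\alpha_j}$, $j<k$. It is therefore divisible by one of them. For that $j$, we have $|f_k\circ\sigma|\le C|f_j\circ\sigma|$ near the origin. This contradicts the choice of $z_n$.

**Step 2: short segments.** Cover $Z$ by finitely many of these neighborhoods. By the Lebesgue number lemma, there is $\ell_0\in(0,1]$ such that any segment of length at most $\ell_0$, taken with its direction and with $\xi$, lies in one of them. Parametrize such a segment affinely by $[0,1]$, from either end. Its length is at most one, so the restriction $\varphi$ of $g(\xi,\cdot)$ satisfies
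$$|\varphi^{(k)}|\le C\sum_{j<k}|\varphi^{(j)}|\tag{8}$$
for one of finitely many pairs $(k,C)$.

Fix such a pair and put $J:=\sum_{j<k}|\varphi^{(j)}|$. Gronwall's inequality gives $J\le e^{1+C}J(0)$ on $[0,1]$. If $J(0)=0$, then $\varphi=0$. The solutions of (8) with $J(0)=1$ are bounded in $C^k[0,1]$, hence relatively compact in $C^{k-1}[0,1]$. Any limit of them has $J(0)=1$, so it cannot vanish throughout $[0,1/2]$. Thus $\int_0^{1/2}|\varphi|$ is bounded away from zero on these solutions, while $\max|\varphi|$ is bounded above. By homogeneity, short segments satisfy the doubling inequality with a common constant $\Lambda_0\ge1$.

**Step 3: long segments.** Parametrize a segment of length $\ell>\ell_0$ by arc length, and let $\Phi(r)$ be the maximum of $g(\xi,\cdot)$ on $[0,r]$. Step 2, applied to $[r-\ell_0,r]$, gives $\Phi(r)\le\Lambda_0\Phi(r-\ell_0/2)$ for $r\ge\ell_0$. Hence $\Phi(\ell)$ is at most $\Lambda_0^{\lceil2\ell/\ell_0\rceil+1}$ times the average on $[0,\ell_0/2]$. This average is at most $\ell/\ell_0$ times the average on $[0,\ell/2]$. Since $\ell\le\operatorname{diam}\Theta$, the lemma follows. □

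**Lemma 4.** *Fix a path, and let $\kappa_t$ be the smallest count $n_t(s,x)$ among the edges that it uses infinitely often, so that $\kappa_t\to\infty$. With $G$ as in the proof of Theorem 3, for all large $t$ and all $s$ and $H$,*
$$\frac{G(s)}{w(s)}\le|S|\,2^{|S|}\Big(\frac1{\kappa_t}+\frac Ht\Big).$$

*Proof.* Let $\pi$ be the stationary distribution of $\bar\theta$, and put $\rho(s):=\pi(s)/w(s)$. The stationary flow through edge $(s,x)$ is $\rho(s)w(s,x)$.

For a nonempty proper subset of $S$, let $w_{\rm in}$ and $w_{\rm out}$ be the total weights of the edges entering and leaving it. There are equally many edges of the two kinds, and the path's crossings in the two directions differ by at most one. So $w_{\rm in}\le w_{\rm out}+1\le2w_{\rm out}$.

Order the values of $\rho$ as $\rho_1\ge\rho_2\ge\cdots$. Balance of the stationary flow for the first $i$ states gives $\rho_iw_{\rm out}\le\rho_{i+1}w_{\rm in}$. Hence
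$$\max\rho\le2^{|S|}\min\rho.\tag{9}$$

Fix $s$. Let $T(y,y')$ be the expected number of visits to $s$ by the chain started at $y$, strictly before it first hits $y'$. By the strong Markov property, $T$ satisfies the triangle inequality. An excursion from $y$ back to $y$ visits $s$ on average $\pi(s)/\pi(y)$ times. So, if edge $(y,x)$ leads to $y'\ne y$, (9) gives
$$T(y',y)\le\frac{\pi(s)}{\pi(y)\bar\theta_y(x)}\le2^{|S|}\frac{w(s)}{w(y,x)}.\tag{10}$$

Let $u$ be a most visited state at date $t$. For large $t$, the path visits both $u$ and $s_t$ infinitely often. There is then a route from $u$ to $s_t$ with fewer than $|S|$ edges, each used infinitely often. Summing (10) along it gives
$$T(s_t,u)\le|S|\,2^{|S|}w(s)/\kappa_t.$$
Once the chain has reached $u$, stationarity bounds its probability of being at $s$ any given number of steps later by
$$\pi(s)/\pi(u)\le2^{|S|}w(s)/w(u)\le|S|\,2^{|S|}w(s)/t.$$
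Since $G(s)\le T(s_t,u)+H\pi(s)/\pi(u)$, the lemma follows. □
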